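# Sharp overlap bounds for the unique underdetermined separation of any number of nonnegative sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the blind separation of $n$ nonnegative sources from $m<n$ linear mixtures, when every source has a stand-alone peak and at most $k<m$ sources are active in each sample. Uniqueness is meant among the factorizations with these two properties and at most $n$ sources. If the source columns range over a family of dimension $h$ up to scaling, and $h+k<m$, then almost every mixing matrix gives uniqueness for all such sources at once. The inequality cannot be relaxed. In particular, overlap $m-1$ is allowed for every fixed source matrix, and $\lfloor m/2\rfloor$ is the exact limit for all source matrices simultaneously. For randomly perturbed mixing matrices we obtain explicit error bounds under small noise. For mixing matrices with at most $r$ degenerate columns we find the exact order of linear independence that guarantees uniqueness. We also show that the uniqueness theorem of Sun and Xin for $n=m+1$ needs a further hypothesis when $m\ge4$, and we determine the weakest such hypothesis on the zero pattern of the sources.

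**Key words.** underdetermined blind separation, nonnegative sources, sparse separable factorization, uniqueness, stability

## 1. Introduction

This paper asks how much overlap among nonnegative sources is compatible with their unique recovery from fewer mixtures than sources. The model is

$$X=AS. \tag{1.1}$$

The mixture matrix $X\in\mathbb R^{m\times p}$ is observed, the mixing matrix $A\in\mathbb R^{m\times n}$ and the source matrix $S\in\mathbb R^{n\times p}$ are unknown and nonnegative, and $m<n$.

In spectroscopy it is often reasonable to suppose, with Naanaa and Nuzillard [8], that each source appears alone in some sample. This assumption, called NNA or separability, reveals the edges of the cone spanned by $A$, also under noise [1]. When $m<n$, however, a column of $A$ may be *degenerate*, that is, a nonnegative combination of the others. The cone does not reveal such a column.

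Sun and Xin [14] added the condition that at most $m-1$ sources are active per sample. Their Theorem 3.1 asserts uniqueness when $n=m+1$ and one column of $A$ is a positive combination of $m$ independent others. Nadisic, Vandaele, Cohen, and Gillis [9] treated general $n$ and a general overlap bound $k$, and theirs is the closest result we know. They proved that $A$ is unique if none of its columns is a nonnegative combination of $k$ other data columns. They also showed that this holds almost surely for random sources, provided $k<\operatorname{rank}X$ and no column of $A$ is a nonnegative combination of $k$ other columns of $A$. If $A$ is in general position and has a degenerate column, their hypothesis can hold for *all* sources only when $k<\sqrt m$ (Example 3 below).

Uniqueness theorems in dictionary learning do without NNA, but they need rich data. Cohen and Gillis [3] treat full column rank with well-spread samples. Garfinkle and Hillar [6] prove uniqueness and stability from many samples in general position on each of a family of supports. Peng, Kleinberg, and Garg [10] assume that no finite union of proper subspaces covers the samples on a support.

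Our main result, Theorem 3.1, needs neither random sources nor rich data, and it allows any number of sources and of degenerate columns. Suppose the source columns come from an $h$-dimensional family and $h+k<m$. Then almost every $A$ is identified, together with $S$, among the factorizations that satisfy NNA and have overlap at most $k$ and at most $n$ sources. The bound is sharp. For a generic mixing matrix, the overlap allowed uniformly over all sources thus rises from the order of $\sqrt m$ to its exact limit $\lfloor m/2\rfloor$.

The proof counts parameters, as Sitharam, Tarifi, and Wang [12] did to bound the size of a dictionary for generic data (see also [10]). Here the count is circular at first sight, because the competing columns are built from the very columns they must explain. A maximum principle, which rests on nonnegativity, removes the circularity.

Section 2 gives the assumptions and three examples, one of which contradicts the theorem of [14] as stated. Section 3 proves the main theorem. Section 4 returns to $n=m+1$ with an exact condition on zero patterns and a recovery method. Section 5 treats noise. Section 6 replaces genericity by a sharp deterministic condition that depends on the degree of degeneracy. Section 7 concludes.

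## 2. Sparseness assumptions and examples

Throughout, $2\le k<m<n$. Superscripts denote columns, $e_i$ is a standard unit vector, and $[n]=\{1,\dots,n\}$. A vector is $k$-sparse if its number $\|\cdot\|_0$ of nonzero entries is at most $k$. The matrices $A$ and $S$ have no zero columns. We say that $A$ is in *general position* if any $m$ of its columns are linearly independent.

**Assumption NNA.** For every $i\in[n]$, some column of $S$ is a positive multiple of $e_i$.

**Assumption MOC($k$)-NNA.** The matrix $S$ satisfies NNA and its columns are $k$-sparse.

The maximum overlap assumption MOC-NNA of [14] is the case $k=m-1$. Their one column degenerate condition (OCDC) says that $n=m+1$ and, after reordering, $A^1,\dots,A^m$ are independent and $A^{m+1}$ is a combination of them with positive coefficients.

A nonnegative factorization $X=BT$ is *$k$-admissible* if $T$ satisfies MOC($k$)-NNA. We call $AS$ *$k$-unique* if every $k$-admissible factorization of $X$ with at most $n$ sources equals $(A,S)$ up to permutation and positive scaling. No rank or degeneracy condition is imposed on the competitor $B$.

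*Example 1.* Let $m\ge4$, $a=(1,\dots,1)^T$, $b=(1,1,2,\dots,2)^T$, and $X=[I_m,a,b]$. Then

$$b=a+e_3+\dots+e_m,\qquad a=\tfrac12(b+e_1+e_2).$$

These sums have $m-1$ and $3$ terms. Hence $[I_m,a]$ and $[I_m,b]$ are inequivalent OCDC matrices, and each factors $X$ with MOC-NNA sources. So Theorem 3.1 of [14] fails as stated for every $m\ge4$. Its proof locates the degenerate column on hyperplanes that the data must populate. That they are populated is described as typical in section 4.1 of [14], but it is not a hypothesis of the theorem.

*Example 2.* Let $m=3$, $a=(1,1,1)^T$, and $b=(1,1,0)^T$. Both $[I_3,a]$ and $[I_3,b]$ give 2-admissible factorizations of $[I_3,a,b]$, but only the first satisfies OCDC. Thus $k$-uniqueness is a stronger demand than uniqueness among OCDC matrices.

*Example 3.* Let $A$ be in general position with a degenerate column $a$. By Carathéodory's theorem and general position, $a$ is a positive combination of exactly $m$ other columns. If $m\le k^2$, split this sum into at most $k$ groups of at most $k$ terms, and include the group sums among the samples. None of them is parallel to $a$, and they add up to $a$. The hypothesis of [9] therefore fails for these sources.

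## 3. The overlap threshold

A *source family* is a set $\Sigma$ of nonzero, nonnegative, $k$-sparse vectors in $\mathbb R^n$ that contains $e_1,\dots,e_n$ and is closed under positive scaling. It has *dimension at most $h$* if there are countably many Lipschitz maps from subsets of $\mathbb R^h$ to $\mathbb R^n$, called charts, whose images contain a positive multiple of each member of $\Sigma$.

The columns of a fixed source matrix generate a family of dimension $0$. The family $\Sigma_l$ of all nonzero nonnegative $l$-sparse vectors has dimension at most $l-1$.

**Theorem 3.1.** *Let $2\le k<m<n$ and $0\le h\le k-1$ be integers.*

*(i) Suppose $h+k<m$, and let $\Sigma$ be a source family of dimension at most $h$. For Lebesgue almost every nonnegative $A$, the factorization $AS$ is $k$-unique for every $S$ that satisfies NNA and has its columns in $\Sigma$. Moreover, a $k$-admissible factorization of $AS$ with $n'>n$ sources contains, up to scaling, all but at most*

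$$\frac{h\,(n'-n)}{m-k-h}$$

*of the columns of $A$.*

*(ii) Suppose $h+k\ge m$. For every $A$ in general position with a degenerate column, there is an $S$ satisfying NNA, with columns in $\Sigma_{h+1}$, such that $AS$ is not $k$-unique.*

The matrices in (ii) form a set of positive measure. The choices $h=0$ and $h=k-1$ give the two extreme cases.

**Corollary 3.2.** *Let $3\le m<n$.*

*(a) For every $S$ satisfying MOC-NNA, $AS$ is $(m-1)$-unique for almost every $A$.*

*(b) Almost every $A$ makes $AS$ $k$-unique for all MOC($k$)-NNA sources simultaneously if and only if $2k\le m$.*

For an intermediate case, let the sources be Lipschitz functions of one acquisition variable, with at most $m-2$ active at any point. Then $h=1$, and almost every $A$ works for all sampling grids that include the stand-alone peaks.

The inequality $2k\le m$ is also the familiar condition for recovering all $k$-sparse vectors through a *known* matrix in general position [5]. By (b), under NNA the same number of mixtures suffices when the matrix is generic and unknown.

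### 3.1. Lost columns

Let $X=AS=BT$ be two $k$-admissible factorizations, where $B$ has $n'$ columns. Reading $X$ at the stand-alone peaks of $T$ and of $S$ gives

$$B=AP,\qquad A=BQ. \tag{3.1}$$

Each $P^q$ is a positive multiple of a column of $S$, and each $Q^i$ is a positive multiple of a column of $T$.

Call $P^q$ *mixed* if it has at least two nonzero entries, and scale $B$ so that the other columns of $P$ are unit vectors. Call $i\in[n]$ *lost* if $e_i$ is not a column of $P$. Let $L$ be the set of lost indices, $t=|L|$, and $t'$ the number of mixed columns. Then

$$t'\le n'-n+t. \tag{3.2}$$

If $t=0$ and $n'\le n$, then $P$ is a permutation matrix. Put $W=PQ$, so that $A=AW$. Subscripts $L$ and $L^c$ select submatrices.

**Lemma 3.3.** *Suppose no two columns of $A$ are parallel and $L\neq\emptyset$. Then $A^i$ is degenerate for each $i\in L$, and $I-W_{LL}$ is invertible.*

*Proof.* Rescale the columns of $A$ and $B$ to have sum one. This conjugates $W$ by a positive diagonal matrix and makes $P$, $Q$, and $W$ column stochastic.

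If $W^i=\sum_qQ_{qi}P^q$ equals $e_i$, then some $P^q$ equals $e_i$. Hence $W^i\ne e_i$ for $i\in L$, and

$$A^i=\sum_{l\ne i}\frac{W_{li}}{1-W_{ii}}A^l$$

is degenerate.

Suppose $y^TW_{LL}=y^T$ with $y\ne0$. Extend $y$ by zero outside $L$, and change its sign if necessary so that its maximum is positive. Let $F\subseteq L$ be the set where the maximum is attained. For $i\in F$, the number $y_i=\sum_lW_{li}y_l$ is an average, so $W^i$ is supported in $F$.

Choose $i\in F$ such that $A^i$ is a vertex of the convex hull of the distinct points $A^l$, $l\in F$. Then $A^i=\sum_{l\in F}W_{li}A^l$ forces $W^i=e_i$, a contradiction. ∎

In the language of [7], the lemma says that the lost indices are transient states of the Markov chain $W$.

### 3.2. Proof of Theorem 3.1

(i) We use the fact that a locally Lipschitz image of a subset of $\mathbb R^D$ in $\mathbb R^{mn}$ is null when $D<mn$. Discard the null set of matrices with parallel columns.

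Consider (3.1) with $t\ge1$, scaled so that each mixed column of $P$ is a value of a chart. By $A=AW$ and Lemma 3.3,

$$A_L=A_{L^c}\,W_{L^cL}\,(I-W_{LL})^{-1}. \tag{3.3}$$

Fix the following discrete data:

- the number $n'$ and the set $L$;
- the unit columns of $P$, and a chart for each mixed column;
- for each $i\in L$, the support of $Q^i$.

There are countably many choices. For each choice, (3.3) expresses all of $A$ as a locally Lipschitz function of the $m(n-t)$ entries of $A_{L^c}$, the $ht'$ chart parameters, and at most $kt$ entries of $Q$. The matrices obtained form a null set if $ht'+kt<mt$.

Discard all these null sets. They depend on $\Sigma$ but not on $S$. For every remaining $A$ and all $S$, $B$, $T$, we have $(m-k)t\le ht'$, which is trivial if $t=0$. By (3.2),

$$(m-k-h)\,t\le h\,(n'-n).$$

This proves the assertion for $n'>n$. For $n'\le n$ it gives $t=0$, so $B=A$ after permutation and scaling.

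It remains to show $T=S$. Suppose $As=Au$, where $s\in\Sigma$ and $u\ne s$ is $k$-sparse. Scale both vectors so that $s$ is a value of a chart, and choose $i$ with $s_i\ne u_i$. Then

$$A^i=-\sum_{l\ne i}\frac{s_l-u_l}{s_i-u_i}A^l .$$

Once $i$, the chart, and the support of $u$ are fixed, $A$ is a locally Lipschitz function of at most $m(n-1)+h+k<mn$ parameters. Discarding these countably many null sets completes (i).

(ii) As in Example 3, we may write $A^n=\sum_{i=1}^m\lambda_iA^i$ with all $\lambda_i>0$. Put $\ell=m-k+1$, so that $2\le\ell\le h+1\le k$. Let

$$s=\sum_{i\le\ell}\lambda_ie_i,\qquad S=[I_n,s],\qquad b=As .$$

The sum $A^n=b+\sum_{\ell<i\le m}\lambda_iA^i$ has $k$ terms. Hence $B=[A^1,\dots,A^{n-1},b]$ gives a $k$-admissible factorization of $X=[A,b]$. Since $2\le\ell<m$ and $A$ is in general position, $b$ is parallel to no column of $A$. ∎

## 4. One degenerate column and a geometric method

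We now fix an arbitrary OCDC matrix and, in the spirit of [14], compare it only with other OCDC matrices.

### 4.1. The exact condition on zero patterns

Let $S$ satisfy MOC($k$)-NNA and put $\ell=m-k+1$. Call a sample $j$ *interior* if $s_{m+1,j}>0$. For such $j$ set

$$Z_j=\{i\in[m]:s_{ij}=0\},\qquad\text{so that } |Z_j|\ge\ell .$$

Adapting a term from coding theory [4], we call a nonempty $U\subseteq[m]$ a *stopping set* if each intersection $U\cap Z_j$ is empty or has at least $\ell$ elements. Since $Z_j=[m]$ at the stand-alone peak of source $m+1$, every stopping set has at least $\ell$ elements.

**Assumption LC (linking condition).** Every stopping set meets every $Z_j$.

**Theorem 4.1.** *Let $A$ satisfy OCDC and let $S$ satisfy MOC($k$)-NNA. If LC holds, then, up to scaling and permutation, $AS$ is the only $k$-admissible factorization of $X$ with an OCDC mixing matrix. If LC fails, there is an $\tilde S$ with the same zero pattern as $S$ such that $A\tilde S$ has two inequivalent factorizations of this kind.*

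*Proof.* Rescale the columns of $A$ and use $A^1,\dots,A^m$ as a basis, so that $A=[I_m,\mathbf 1]$. An interior sample $X^j$ then has positive coordinates, and it attains its minimum exactly on $Z_j$. Any other sample has at most $k<m$ nonzero coordinates.

We first make an observation about positive vectors $x$ and $b$.

(∗) *The vector $x$ is a nonnegative combination of at most $k$ columns of $[I_m,b]$ if and only if $\min_ix_i/b_i$ is attained at least $\ell$ times. The combination is then unique.*

Indeed, the coefficient $c$ of $b$ must be positive because $k<m$. So $x-cb$ must be nonnegative with at least $\ell$ zeros, which forces $c=\min_ix_i/b_i$. The converse is immediate. A vector with a zero coordinate cannot use $b$, so its representation is unique too.

Assume LC and consider a competitor. By NNA its columns span the same cone as those of $X$ and of $A$. It is therefore $[I_m,b]$ after scaling and permutation, where $b=X^{j_0}$ is an interior sample.

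Let $U$ be the set on which $b$ is maximal. If $U\cap Z_j\neq\emptyset$, the ratio $X^j_i/b_i$ is minimal exactly on $U\cap Z_j$, where the numerator is smallest and the denominator largest. By (∗), $U$ is a stopping set. By LC it meets $Z_{j_0}$, the set on which $b$ is minimal. Thus $b$ is a multiple of $\mathbf 1$, and the sources agree by (∗).

Conversely, let a stopping set $U$ miss $Z_{j_0}$. Define $b_i=1$ on $Z_{j_0}$, $b_i=6$ on $U$, and $b_i=2$ elsewhere. Let column $j_0$ of $\tilde S$ be $(b_1-1,\dots,b_m-1,1)^T$. In all other columns, replace the nonzero entries of $S$ by $1$. The zero pattern is unchanged, and sample $j_0$ equals $b$.

Any other interior sample $x$ equals $1$ on $Z_j$ and $2$ elsewhere. If $U\cap Z_j\ne\emptyset$, the minimum of $x_i/b_i$ is attained on $U\cap Z_j$. Otherwise the ratio is $1/3$ on $U$ and at least $1/2$ off $U$. In both cases the minimum is attained at least $\ell$ times. By (∗), $[I_m,b]$ gives a second $k$-admissible factorization, which is inequivalent because $b$ is not constant. ∎

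**Corollary 4.2.** *(a) For an OCDC matrix $A$, uniqueness among OCDC competitors holds for all MOC($k$)-NNA sources if and only if $2k\le m+1$. With $k=m-1$, this means $m=3$.*

*(b) Let $k=m-1$, and form the graph on $[m]$ whose edges are the sets $Z_j$ of size two. If some connected component has at least $m-1$ vertices, then LC holds.*

*Proof.* (a) The inequality says that $2\ell>m$. Any two sets of size at least $\ell$ then meet, so LC holds. If $2\ell\le m$, take $S=[I_{m+1},s]$, where $s$ is interior with a zero set of size $\ell$. The complement of that zero set is a stopping set, so LC fails.

(b) A stopping set has at least two elements and contains both ends or neither end of each edge. It therefore contains the large component. Since it omits at most one index, it meets every $Z_j$. ∎

Thus $m-2$ suitably supported mixed samples restore the conclusion of [14], whatever their positive weights and whatever other MOC samples are present. The data need not populate all $\binom m2$ interior hyperplanes.

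For $k=m-1$, condition (∗) describes a tropical hyperplane in logarithmic coordinates. The argument in (b) parallels the use of linkage trees by Richter-Gebert, Sturmfels, and Theobald [11].

### 4.2. Recovery of the factors

Under OCDC, MOC($k$)-NNA, and LC, the following steps recover $A$ and $S$ from exact data.

1. Remove repeated directions among the columns of $X$, and find the $m$ edges of their cone by linear programming [8].
2. Express all samples in the basis formed by these edges.
3. Among the samples with positive coordinates, select $b$ such that $\min_ix_i/b_i$ is attained at least $\ell$ times for every such sample $x$.
4. For each sample $x$, take $c=\min_ix_i/b_i$ as the last source value and $x-cb$ as the first $m$.

The true degenerate column passes step 3. Any $b$ that passes gives a $k$-admissible OCDC factorization, so it is correct by Theorem 4.1. Steps 3 and 4 take $O(mp^2)$ arithmetic operations and involve no $\ell_1$ minimization.

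## 5. Robustness

We next make Theorem 3.1(i) quantitative for a randomly perturbed mixing matrix, as in smoothed analysis [13]. Let $\Delta_m$ be the probability simplex in $\mathbb R^m$ and put $d=m-1$. In this section the columns of $A$, $S$, and $T$ have sum one.

**Assumption RP (random perturbation).** The columns of $A$ are independent random points of $\Delta_m$. Their densities with respect to $d$-dimensional volume are at most the reciprocal of the volume of a $d$-ball of radius $\sigma\le1$.

For instance, each column may be uniform on an arbitrary ball of radius $\sigma$ in $\Delta_m$. This permits many degenerate columns.

**Theorem 5.1.** *Assume RP. Let $\Sigma$ be a fixed source family such that $\Sigma\cap\Delta_n$ is covered by $M$ affine subspaces of dimension at most $h$. Suppose $g=m-k-h\ge1$, let $0<\delta<1$, and set*

$$\Lambda=\Big(\frac M\delta\Big)^{1/g}\Big(\frac{2n}{\sigma}\Big)^{m/g}.$$

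*With probability at least $1-\delta$, the matrix $A$ has the following property. Let $S$ be any column stochastic NNA matrix with columns in $\Sigma$. Let $B\in\mathbb R^{m\times n'}$ with $n'\le n$, and let $T$ be column stochastic and satisfy MOC($k$)-NNA. If*

$$\varepsilon:=\max_j\|AS^j-BT^j\|_2\le\Lambda^{-52m/g},$$

*then $n'=n$ and, after a permutation,*

$$\max_i\|A^i-B^i\|_2\le5\Lambda^4\varepsilon,\qquad\max_j\|S^j-T^j\|_1\le6\Lambda^8\varepsilon .$$

For all sources at once, take $M=\binom nk$ and $h=k-1$. If $k\le(\frac12-c)m$ for a fixed $c>0$, the tolerated noise is inverse polynomial, and the error amplification is polynomial, in $n$, $1/\sigma$, and $1/\delta$. Neither depends on $p$. For one fixed $S$, take $M=p$ and $h=0$. The theorem then covers every $k\le m-1$, with constants exponential in a power of $m$ when $k$ is close to $m$.

*Proof.* Put $R=2n/\sigma$, $\eta=\Lambda^{-4}$, and $\tau=\Lambda^{-26m/g}$. Then $\Lambda\ge R\ge8$, $\tau\le\eta^2/8$, and $\varepsilon\le\tau^2$. We often use $\|Av\|_2\le\|v\|_1$. All nets are taken in the $\ell_1$ norm.

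*Step 1: a lower bound for $A$.* For each of the $M$ affine subspaces $H$ and each $k$-set $J\subseteq[n]$, consider the vectors of sum zero in the linear span of $H$ and $\{e_i:i\in J\}$. They form a subspace of dimension $D\le h+k$. We claim that, with probability at least $1-\delta/2$,

$$\|Av\|_2\ge\eta\|v\|_1\quad\text{on all these subspaces.} \tag{5.1}$$

This is a standard net argument (compare [2]). Packing balls of radius $\eta/2$ in a spherical shell gives an $\eta$-net of the unit sphere with at most $2D(3/\eta)^{D-1}$ points. If (5.1) fails, some net point $v$ has $\|Av\|_2\le2\eta$.

Each net point has an entry with $|v_i|\ge1/n$. Conditioning on the columns other than $A^i$ bounds the probability of $\|Av\|_2\le2\eta$ by $(R\eta)^d$. The total probability is therefore at most

$$Mn^k\cdot2m\,(3/\eta)^{h+k-1}(R\eta)^d\le MR^{3m}\eta^g\le\delta/2 .$$

In particular, (5.1) gives $\|A^i-A^l\|_2\ge2\eta$ for $i\ne l$.

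*Step 2: a finite list of possible relations.* For $s\in\Delta_n$ let $w(s)=1-\max_is_i$. Divide $\{s\in\Sigma\cap\Delta_n:w(s)>\tau\}$ into pieces according to the subspace $H$, the position of a largest entry, and the integer $\nu\ge0$ with $2^{-\nu-1}<w(s)\le2^{-\nu}$. There are at most $1+\log_2(1/\tau)\le\tau^{-1/2}$ values of $\nu$.

Each piece has diameter at most $4\cdot2^{-\nu}$, so it contains a $\tau2^{-\nu-1}$-net with at most $(17/\tau)^h$ points. The union $\mathcal N$ of these nets satisfies

$$|\mathcal N|\le N_0:=Mn\,17^h\tau^{-h-1/2}.$$

Every $s\in\Sigma\cap\Delta_n$ with $w(s)>\tau$ lies within $\tau w(s)$ of $\mathcal N$. Fix also a $\tau$-net $\Gamma$ of $\Delta_k$ with at most $(5/\tau)^{k-1}$ points.

For $u\in\Delta_n$ with $u_i<1$, write $u^{(i)}=(u-u_ie_i)/(1-u_i)$. A *scheme* of size $t\ge1$ consists of the following:

- a set $L\subseteq[n]$ with $|L|=t$;
- at most $t$ vectors of $\mathcal N$, which together with the $e_l$, $l\notin L$, form a list of at most $n$ vectors;
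- for each $i\in L$, a vector $V^i=\sum_{q=1}^k\gamma_qu_q^{(i)}$, with $u_1,\dots,u_k$ from the list and $\gamma\in\Gamma$.

Each $V^i$ lies in $\Delta_n$ and has $V_{ii}=0$. There are at most $[2N_0n^{k+1}(5/\tau)^{k-1}]^t$ schemes of size $t$. We say that $A$ *realizes* the scheme if

$$\|A^i-AV^i\|_2\le7\tau\qquad(i\in L). \tag{5.2}$$

*Step 3: with high probability no scheme is realized.* Suppose (5.1) and (5.2) hold, and put $\phi_l=1-\|A^l\|_2^2\in[0,1]$. For $i\in L$,

$$\phi_i-\sum_lV_{li}\phi_l=\sum_lV_{li}\|A^l-A^i\|_2^2+2\langle A^i,AV^i-A^i\rangle\ge4\eta^2-14\tau\ge\eta^2 .$$

Thus $\phi_L^T\ge\eta^2\mathbf 1^T+\phi_L^TV_{LL}$. Iteration shows that $\sum_{\nu\ge0}(V_{LL})^\nu$ converges and has column sums at most $\eta^{-2}$. Its eigenvalues are then at most $\eta^{-2}$ in modulus, so

$$|\det(I-V_{LL})|\ge\eta^{2t}. \tag{5.3}$$

Condition (5.3) depends on the scheme alone. Fix a scheme satisfying it and condition on $A_{L^c}$. The affine map $A_L\mapsto(A^i-AV^i)_{i\in L}$ between spaces of dimension $dt$ has Jacobian $|\det(I-V_{LL})|^d$. By RP, the probability of (5.2) is at most $(7\tau/(\sigma\eta^2))^{dt}$.

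The probability that (5.1) holds and some scheme is realized is therefore at most $\sum_{t\ge1}x^t$, where

$$x=2N_0n^{k+1}\Big(\frac5\tau\Big)^{k-1}\Big(\frac{7\tau}{\sigma\eta^2}\Big)^d\le MR^{4m}\eta^{-2m}\tau^{g-1/2}\le\delta\Lambda^{12m}\tau^{g/2}=\delta\Lambda^{-m}.$$

Here we used $2n^{k+2}\sigma^{-d}\le R^{m+1}$, $17^h5^{k-1}7^d\le R^{3d}$, and $MR^m=\delta\Lambda^g$. The sum is at most $\delta/2$. From now on we assume that (5.1) holds and that no scheme is realized.

*Step 4: every column is approximately retained.* The stand-alone peaks give column stochastic matrices $P$ and $Q$ with $P^q\in\Sigma$, $\|Q^i\|_0\le k$, $\|B^q-AP^q\|_2\le\varepsilon$, and $\|A^i-BQ^i\|_2\le\varepsilon$. Hence

$$\|A(e_i-PQ^i)\|_2\le2\varepsilon. \tag{5.4}$$

Let $L=\{i:P_{iq}<1-\tau\text{ for all }q\}$, and suppose $t=|L|\ge1$. At least $n-t$ columns of $P$ have $w(P^q)\le\tau$. Replace each such column by the nearest unit vector, whose index lies outside $L$. At most $t$ columns remain. Replace each of them by a point of $\mathcal N$ within $\tau w(P^q)$. The resulting matrix $\hat P$ satisfies

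$$\|P^q-\hat P^q\|_1\le3\tau(1-P_{iq})\qquad(i\in L,\ q\in[n']). \tag{5.5}$$

For columns of the first kind this holds because the error is at most $2\tau$ and $P_{iq}\le\tau$. For the others it holds because $w(P^q)\le1-P_{iq}$.

Fix $i\in L$, and set

$$\mu=\sum_qQ_{qi}(1-P_{iq}),\qquad\hat\mu=\sum_qQ_{qi}(1-\hat P_{iq}).$$

Then $\mu>\tau$ and $\hat\mu\ge(1-3\tau)\mu$. The weights $\gamma_q=Q_{qi}(1-\hat P_{iq})/\hat\mu$ sum to one, at most $k$ of them are nonzero, and

$$e_i-\hat PQ^i=\hat\mu\Big(e_i-\sum_q\gamma_q(\hat P^q)^{(i)}\Big).$$

By (5.4) and (5.5), the image under $A$ of the vector in parentheses has norm at most

$$\frac{2\tau^2+3\tau\mu}{\hat\mu}\le\frac{5\tau}{1-3\tau}\le6\tau .$$

Rounding the weights to $\Gamma$ adds at most $\tau$. So $A$ realizes a scheme, a contradiction.

Hence $L=\emptyset$. No column of $P$ has two entries of size at least $1-\tau$, so $n'=n$. After a permutation, $P_{ii}\ge1-\tau$ for all $i$.

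*Step 5: the linear bounds.* Fix $i$ and put

$$v=e_i-Q_{ii}P^i-\sum_{q\ne i}Q_{qi}e_q,\qquad\beta=v_i=1-Q_{ii}P_{ii}.$$

The vector $v$ has sum zero and its other entries are nonpositive, so $\|v\|_1=2\beta$. It lies in a subspace of Step 1: take $J$ containing the support of $Q^i$, and take $H$ containing $P^i$ if $Q_{ii}>0$ and containing $e_i$ otherwise.

Since $\|P^q-e_q\|_1\le2\tau$ and $1-Q_{ii}\le\beta$, (5.1) and (5.4) give $2\eta\beta\le2\varepsilon+2\tau\beta$. Therefore $1-P_{ii}\le\beta\le2\varepsilon/\eta$, and

$$\|B^i-A^i\|_2\le\varepsilon+2(1-P_{ii})\le5\varepsilon/\eta .$$

It follows that $\|A(S^j-T^j)\|_2\le6\varepsilon/\eta$. Applying (5.1) to $S^j-T^j$ finishes the proof. ∎

## 6. Extension to every mixing matrix of given degeneracy

The exceptional set in Theorem 3.1 can contain matrices in general position. We now determine how much linear independence excludes all exceptions. Following section 6 of [14], we classify mixing matrices by their number of degenerate columns. For $r\ge1$ define

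$$\kappa(k,r)=k+\max_{1\le j\le k}\min\{\,1+j(k-1),\ r(k-j+1)\,\}. \tag{6.1}$$

**Theorem 6.1.** *Let $k\ge2$ and $r\ge1$.*

*(i) Suppose $A$ has at most $r$ degenerate columns and every set of at most $\kappa(k,r)$ of its columns is linearly independent. Then $AS$ is $k$-unique for every $S$ satisfying MOC($k$)-NNA.*

*(ii) If $k<m<\kappa(k,r)$, there are $n>m$, a positive $m\times n$ matrix $A$ in general position with exactly $r$ degenerate columns, and an $S$ satisfying MOC($k$)-NNA, such that $AS$ is not $k$-unique.*

For example, $\kappa(k,1)=2k$ and $\kappa(k,2)=3k-2$, while $\kappa(k,r)=k^2+1$ exactly when $r\ge k^2-k+1$. With many degenerate columns, general position alone thus requires $k^2+1$ mixtures, although $2k$ suffice for almost every matrix.

### 6.1. Sufficiency

Write $\kappa=\kappa(k,r)$. The choice $j=1$ shows that $\kappa\ge2k$, so $A$ determines $k$-sparse sources. It remains to show that $t=0$ in the setting of section 3.1 with $n'\le n$.

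Suppose $t\ge1$. Lemma 3.3 and (3.2) give $t'\le t\le r$. The lemma also shows that the vectors

$$v^i=e_i-PQ^i\in\ker A\qquad(i\in L)$$

are linearly independent. Let $j_i$ be the number of mixed columns of $P$ that have a nonzero coefficient in $Q^i$, and let $j=\min_{i\in L}j_i$. For a minimizing index $i$,

$$\|v^i\|_0\le1+jk+(k-j)=k+1+j(k-1). \tag{6.2}$$

If $j=0$, this is at most $\kappa$, contrary to the hypothesis. So $1\le j\le k$ and $t'\ge1$.

Since $t'-1<t$, there is a nonzero $y\in\mathbb R^L$ such that $\sum_iy_iQ^i$ gives a nonzero coefficient to at most one mixed column. The vector $v=\sum_iy_iv^i$ is nonzero and lies in $\ker A$. Its support is covered by $L$, the support of one mixed column, and at most $k-j$ further indices for each $i\in L$. Thus

$$\|v\|_0\le t+k+t(k-j)\le k+r(k-j+1). \tag{6.3}$$

By (6.1), one of the bounds (6.2) and (6.3) is at most $\kappa$. This contradiction proves (i). ∎

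### 6.2. Sharpness

Let $j$ attain the maximum in (6.1). Then $j\le r$. Indeed, if $r<k$, the minimum at $j=r$ equals $r(k-r+1)$, and every larger $j$ gives less.

Let $G$ be an $r\times r$ matrix whose column $i$ is supported on the rows $i,\dots,i+j-1$ modulo $r$. Choose its $rj$ nonzero entries positive and algebraically independent over $\mathbb Q$. We claim that

$$\|Gy\|_0\ge\min\{j,\ r-s+1\}\qquad\text{whenever }\|y\|_0=s\ge1. \tag{6.4}$$

A nonempty proper subset of $\mathbb Z/r\mathbb Z$ grows when united with its shift by one. So at least $\min\{s+j-1,r\}$ rows of $G$ have a nonzero entry on the support of $y$.

Suppose $Gy$ vanishes in $s$ of these rows, and scale $y$ so that one entry is $1$. In each of the $s$ rows, one nonzero entry of $G$ is a rational function of $y$ and the other entries of that row. All $rj$ entries then lie in a field generated by $(rj-s)+(s-1)$ numbers, contrary to algebraic independence. Hence $Gy$ vanishes in at most $s-1$ of these rows, which proves (6.4).

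Put $c=r(2k-j)$ and $n=c+r$. Partition $[c]$ into sets $F_1,\dots,F_r$ of size $k$ and sets $H_1,\dots,H_r$ of size $k-j$. With $\mathbf 1_F$ denoting an indicator vector, define

$$z^i=\sum_{q=1}^rG_{qi}\mathbf 1_{F_q}+\mathbf 1_{H_i},\qquad C=[I_c,z^1,\dots,z^r].$$

A nonzero vector of $\ker C$ has the form $(-\sum_iy_iz^i,\,y)$. With $s=\|y\|_0$, its number of nonzero entries is

$$s(k-j+1)+k\|Gy\|_0\ \ge\ s(k-j+1)+k\min\{j,\ r-s+1\}.$$

The right side is concave in $s$. Its values at $s=1$ and $s=r$ are $k+1+j(k-1)$ and $k+r(k-j+1)$, so it is always at least $\kappa$. Hence $n\ge\kappa>m$, and any $m$ columns of $C$ are independent.

Since $m\ge3$, the positive $m\times c$ matrices without degenerate columns contain a nonempty open set. To see this, take the columns $(1,x_l,\dots,x_l^{m-1})^T$ with distinct $x_l>0$. For small $\epsilon>0$, the polynomial $(x-x_l)^2-\epsilon$ strictly separates column $l$ from the others.

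Each $m\times m$ minor of $EC$ is a nonzero polynomial in the entries of the $m\times c$ matrix $E$. We can therefore choose $E$ in the open set so that $A=EC$ is in general position.

The last $r$ columns of $A$ are degenerate. If some $E^l$ were degenerate in $A$, expansion would give $E^l=Eu$ with $u\ge0$ having a positive entry outside position $l$. Comparing column sums gives $u_l<1$, so $E^l$ would be degenerate in $E$. Thus $A$ has exactly $r$ degenerate columns.

Finally, set

$$X=[A,\ E\mathbf 1_{F_1},\dots,E\mathbf 1_{F_r}],\qquad B=[E,\ E\mathbf 1_{F_1},\dots,E\mathbf 1_{F_r}].$$

Each $E\mathbf 1_{F_q}$ is a sum of $k$ columns of $A$. Each $Ez^i$ is a positive combination of $j+(k-j)=k$ columns of $B$. So $A$ and $B$ both give $k$-admissible factorizations of $X$ with $n$ sources. They are inequivalent, since general position and $2\le k<m$ imply that $E\mathbf 1_{F_q}$ is parallel to no column of $A$. ∎

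## 7. Concluding remarks

For nonnegative sources with stand-alone peaks and a generic mixing matrix, unique separation among $k$-admissible factorizations is governed by the inequality $h+k<m$. The number of sources and the number of degenerate columns do not enter. The degree of degeneracy matters when genericity is weakened to general position, and (6.1) gives its exact cost. For $n=m+1$ under OCDC, the linking condition is what a zero pattern must satisfy to guarantee the conclusion of [14] for all source amplitudes.

Outside the setting of section 4, our results concern identifiability and do not supply an efficient algorithm. Sparse separable factorization is NP-complete in general for each fixed $k\ge2$ [9]. We do not know whether it is tractable for a generic mixing matrix and arbitrary sources throughout the range $2k\le m$. The exponents in Theorem 5.1 have not been optimized.

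## References

[1] S. Arora, R. Ge, R. Kannan, and A. Moitra, *Computing a nonnegative matrix factorization—provably*, in Proc. 44th ACM Symposium on Theory of Computing, 2012.

[2] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, *A simple proof of the restricted isometry property for random matrices*, Constr. Approx., 28 (2008).

[3] J. E. Cohen and N. Gillis, *Identifiability of complete dictionary learning*, SIAM J. Math. Data Sci., 1 (2019); arXiv:1808.08765.

[4] C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L. Urbanke, *Finite-length analysis of low-density parity-check codes on the binary erasure channel*, IEEE Trans. Inform. Theory, 48 (2002).

[5] D. L. Donoho and M. Elad, *Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization*, Proc. Natl. Acad. Sci. USA, 100 (2003).

[6] C. J. Garfinkle and C. J. Hillar, *On the uniqueness and stability of dictionaries for sparse representation of noisy signals*, IEEE Trans. Signal Process., 67 (2019); arXiv:1606.06997.

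[7] J. G. Kemeny and J. L. Snell, *Finite Markov Chains*, Van Nostrand, 1960.

[8] W. Naanaa and J.-M. Nuzillard, *Blind source separation of positive and partially correlated data*, Signal Process., 85 (2005).

[9] N. Nadisic, A. Vandaele, J. E. Cohen, and N. Gillis, *Sparse separable nonnegative matrix factorization*, in Proc. ECML PKDD, 2020; arXiv:2006.07553.

[10] K. Peng, J. Kleinberg, and N. Garg, *A testable theory of atomic features*, arXiv:2610.05794, 2026.

[11] J. Richter-Gebert, B. Sturmfels, and T. Theobald, *First steps in tropical geometry*, Contemp. Math., 377 (2005); arXiv:math/0306366.

[12] M. Sitharam, M. Tarifi, and M. Wang, *An incidence geometry approach to dictionary learning*, arXiv:1402.7344, 2014.

[13] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004).

[14] Y. Sun and J. Xin, *Underdetermined sparse blind source separation of nonnegative and partially overlapped data*, SIAM J. Sci. Comput., 33 (2011), pp. 2063–2094.
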